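# Influence Maximization with Partial Dependence Information: Exact Worst Cases and a Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Lim, Padmanabhan and Natarajan showed that when only the individual edge probabilities of a network are known, the worst-case expected influence is the value of a small linear program and is submodular in the seed set. We extend their theorem to a decision maker who also knows *floors*, that is, lower bounds on the probability that given groups of edges are live together. We then determine exactly how far this extension goes. If the permitted group shapes satisfy a connectivity condition that we call cohesion, one shortest path computation gives the exact worst case, the objective is submodular, and greedy selection achieves the optimal ratio $1-1/\mathrm e$. In undirected networks this covers floors on all connected groups, including arbitrary lower bounds on the correlations of adjacent edges. For every other family of shapes, submodularity fails, and neither evaluation nor maximization has a polynomial-time $n^{1-\epsilon}$-approximation unless P = NP. We also find the exact worst case under several network-wide positive dependence assumptions. In each tractable model, one distribution is the worst case for every nondecreasing submodular valuation and every level of CVaR.

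## 1 Introduction

A campaign on a social network succeeds when many acts of sharing occur together. Its reach therefore depends on how those acts are related, as well as on how likely each one is. A platform can rarely learn the full joint distribution, but it may know part of it. Two ties of the same user may tend to be active together, or a small community may be known to pass on a message as a whole with a certain frequency.

We use the live-edge model of [Kempe et al., 2015]. A network $G=(V,E)$ has $n$ nodes, and a random vector $\tilde{\mathbf c}\in\{0,1\}^E$ marks each edge as live or dead. A seed set $S$ influences the set $A(\tilde{\mathbf c},S)$ of nodes that it reaches through live edges. We write $R(\tilde{\mathbf c},S)=|A(\tilde{\mathbf c},S)|$, and seek at most $k$ seeds that make this quantity large. In the independent cascade model, each edge $e$ is live independently with probability $p_e$, and the expected influence is denoted $f^{ic}(S)$.

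[Chen et al., 2025] remove the independence assumption. With $\Theta$ the set of all distributions having marginals $\mathbf p$, they define
$$f^{corr}(S)=\min_{\theta\in\Theta}\mathbb E_\theta[R(\tilde{\mathbf c},S)].$$
They prove that $f^{corr}$ is computed by a linear program (their Theorem 1) and is nondecreasing and submodular (their Theorem 3). Greedy selection is thus a $(1-1/\mathrm e)$-approximation.

This model has no place for knowledge about dependence, which can make it very pessimistic. If every $p_e\le 1/2$, it gives no credit for any node two or more steps from the seeds, however strongly the edges are known to be correlated. Our aim is to find out which dependence information can be added while keeping both conclusions. The ratio $1-1/\mathrm e$ itself cannot be raised unless P = NP. The gain is that it will hold for a sharper objective, which can exceed $f^{corr}$ by a factor of order $n$.

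### 1.1 Contributions

1. In Section 3 we compute the exact worst-case influence under any cohesive system of floors, and construct an extremal distribution (Theorem 1 and Corollary 1). The groups may overlap arbitrarily and the network may have cycles. With no floors, this is Theorem 1 of [Chen et al., 2025].

2. Section 4 contains our main result, a complete classification of families of group shapes (Theorem 2). Cohesive families preserve efficient evaluation, submodularity and the greedy guarantee. Every other family loses submodularity and, unless P = NP, the other two properties. Upper bounds on the correlations of adjacent edges are equally hard (Theorem 3).

3. In Section 5 we show that ignoring floors can cost a factor of order $n$. We then solve the worst-case problem, on all directed or undirected networks, under Archimedean lower bounds, association and log-supermodular survival probabilities (Theorem 4).

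4. In Section 6 we extend all the tractable models to CVaR and to submodular valuations of the influenced set (Theorem 5).

| Information besides the marginals | Evaluation | Submodular | Approximation |
|---|---|---|---|
| None [Chen et al., 2025] | Shortest paths | Yes | $1-1/\mathrm e$ |
| Floors on a cohesive family of shapes | Shortest paths | Yes | $1-1/\mathrm e$ |
| Network-wide positive dependence | Shortest paths | Yes | $1-1/\mathrm e$ |
| Floors on any other family of shapes | Hard within $n^{1-\epsilon}$ | No | Hard within $n^{1-\epsilon}$ |
| Upper bounds on adjacent pairs | Hard within $n^{1-\epsilon}$ | No | Hard within $n^{1-\epsilon}$ |

Table 1: The first row is known. The others are proved here.

## 2 Related Work and Preliminaries

The closest work is [Chen et al., 2025] and its conference version [Chen et al., 2020]. The latter remarks that evaluation stays polynomial when logarithmically many edges are known to be independent. Other robust models perturb the parameters of an independent cascade [He and Kempe, 2016] or an empirical distribution [Staib et al., 2019]. Recent algorithms reduce the running time of influence maximization under a fixed diffusion model [Seddighin, 2026], [Zhang, 2026].

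For one source and one target, evaluating the worst case is a problem in network reliability. Sharp bounds from marginals are classical [Zemel, 1982], [Weiss, 1986]. With bounds on pairs of edges, [Assous, 1986] gives a heuristic, and [Hansen et al., 1999] give an exact column generation method whose subproblem is strongly NP-hard. [Natarajan et al., 2023] obtain efficient bounds under one-sided dependence constraints for objectives such as the maximum of an explicit list of affine functions. Reachability, in contrast, involves exponentially many cuts.

Our lower bound chains together inequalities of the kind introduced by [Hunter, 1976]. Our extremal distribution builds on the single-uniform construction in Corollary 4 of [Chen et al., 2025]. The new points are that the chained bound is attained at all nodes at once with every floor respected, and that cohesion is the exact boundary of tractability. The hardness proof uses a not-all-equal encoding familiar from correlation polytopes [Pitowsky, 1991] and the selector argument of [Selman, 1979]. Work related to network-wide dependence is discussed in Section 5.1. Proofs are in the Appendix.

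### 2.1 Floors, Cohesion and an Auxiliary Graph

Each edge is either a directed arc or an undirected edge, and has a single live or dead state. Parallel edges are allowed and loops are not. If $e$ can be traversed from $i$ to $j$, we call $i$ a *tail* and $j$ a *head* of $e$. Both endpoints of an undirected edge are thus tails and heads. A set of edges is *live* if all its members are.

The input includes a list $\mathcal H$ of nonempty edge sets and, for each $H\in\mathcal H$, a floor $a_H$ with $0\le a_H\le\min_{e\in H}p_e$. Define
$$\Theta_{\mathcal H}=\{\theta\in\Theta:\ \mathbb P_\theta(H\text{ is live})\ge a_H\ \ \forall H\in\mathcal H\}.$$
The restriction on $a_H$ is necessary for this set to be nonempty. It is also sufficient, since the comonotone coupling then meets every floor. As the marginals are fixed, a floor on a pair of edges is a lower bound on their covariance.

**Definition 1.** The list $\mathcal H$ is *cohesive* if each edge $e$ can be assigned one of its endpoints $r(e)$, called its *anchor*, so that for all $H\in\mathcal H$ and $e,e'\in H$, the node $r(e')$ is reachable from $r(e)$ using edges of $H$.

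Any list of connected sets of undirected edges is cohesive. So is any list of groups that each consist of a strongly connected subgraph and some arcs leaving it, as one sees by anchoring arcs at their tails.

Given weights $w_e\ge0$ and $w_H\ge\max_{e\in H}w_e$, form a directed *auxiliary graph* on $V\cup E\cup\mathcal H$ with the following arcs.

| Arc | Present when | Length |
|---|---|---|
| $i\to e$ | $i$ is a tail of $e$ | $w_e$ |
| $e\to j$ | $j$ is a head of $e$ | $0$ |
| $e\to H$ | $e\in H$ | $w_H-w_e$ |
| $H\to e$ | $e\in H$ | $0$ |

Let $d_S(z)\in[0,\infty]$ be the distance from $S$ to $z$ in this graph. All lengths are nonnegative, and the graph has size $O(n+|E|+\sum_H|H|)$. It does not depend on the anchors, so an algorithm never needs to find them.

## 3 The Robust Influence Function with Floors

The objective is
$$f^{\mathcal H}(S)=\min_{\theta\in\Theta_{\mathcal H}}\mathbb E_\theta[R(\tilde{\mathbf c},S)].$$
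In this section the weights are $w_e=1-p_e$ and $w_H=1-a_H$.

**Theorem 1.** *If $\mathcal H$ is cohesive, then for every $S\subseteq V$,*
$$
\begin{aligned}
f^{\mathcal H}(S)=\min_{\boldsymbol\pi\in[0,1]^{V\cup E\cup\mathcal H}}\quad&\sum_{v\in V}\pi_v\\
\text{s.t.}\quad&\pi_i=1&&\forall i\in S,\\
&\pi_i-\pi_e\le1-p_e,\quad \pi_e\le\pi_j&&\forall e\in E,\text{ tails } i\text{ and heads } j\text{ of } e,\\
&\pi_e-\pi_H\le p_e-a_H,\quad\pi_H\le\pi_e&&\forall H\in\mathcal H,\ e\in H.
\end{aligned}\tag{1}
$$
*The vector $\pi^*_z=[1-d_S(z)]^+$ is optimal. Hence*
$$f^{\mathcal H}(S)=\sum_{v\in V}[1-d_S(v)]^+,\tag{2}$$
*which one run of Dijkstra's algorithm computes.*

When $\mathcal H$ is empty, eliminating the variables $\pi_e$ gives the linear program of [Chen et al., 2025].

### 3.1 The Extremal Distribution

To see where the lengths come from, consider a path $e_1,\dots,e_\ell$. If it is not live, then either $e_1$ is dead or some live edge is followed by a dead one. With floors on consecutive pairs, this gives Hunter's bound
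$$\mathbb P(\text{the path is not live})\le(1-p_{e_1})+\sum_{l<\ell}\big(p_{e_l}-a_{\{e_l,e_{l+1}\}}\big).$$
Paths in the auxiliary graph combine such steps with ordinary union bound steps. To attain the resulting bounds, the adversary must also respect the floors on groups that lie on no shortest path. The following construction does so by giving every edge a single interval on which to fail.

**Corollary 1.** *Let $\mathcal H$ be cohesive and let $U$ be uniform on $[0,1)$. Declare $e$ dead exactly when*
$$p_e-\pi_e^*\le U<1-\pi_e^*.$$
*The resulting distribution lies in $\Theta_{\mathcal H}$ and is supported on at most $2|E|+1$ graphs. Its influenced set is almost surely $\{v:d_S(v)\le U\}$. For all nodes $v$ simultaneously, it attains*
$$\min_{\theta\in\Theta_{\mathcal H}}\mathbb P_\theta\big(v\in A(\tilde{\mathbf c},S)\big)=\pi_v^*.$$

In particular, the sharp second-order lower bound on undirected two-terminal reliability is a shortest path problem when the data are marginals and floors on adjacent pairs.

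**Example 1.** Let $G$ be undirected with all $p_e=p\in(0,1)$, and suppose adjacent edges have correlation at least $\rho\in[0,1]$. Moving from an edge to an adjacent edge through their common group costs $(1-\rho)p(1-p)$. Moving through their common node costs $1-p$, which is more. A node at hop distance $\ell\ge1$ from $S$ therefore has
$$\pi_v^*=p\,\big[1-(\ell-1)(1-\rho)(1-p)\big]^+.\tag{3}$$
For $p=1/2$ and $\rho=0.9$, this is positive up to distance $20$. With marginals alone it vanishes at distance $2$.

## 4 Optimization

### 4.1 The Dichotomy

We now study $\max_{|S|\le k}f^{\mathcal H}(S)$ and classify the problem by the shapes of the groups.

A *pattern* is a finite graph, with arcs, undirected edges or both, that has at least one edge and no isolated node. Given a family $\mathcal P$ of patterns, a *$\mathcal P$-instance* is one in which every $H\in\mathcal H$ is the edge set of a subgraph isomorphic to a member of $\mathcal P$. The network, marginals and floor values are otherwise arbitrary.

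**Definition 2.** A pattern is *tail-cohesive* if the tails of its edges all reach one another within the pattern. It is *head-cohesive* if the heads do. A family $\mathcal P$ is *cohesive* if all its members are tail-cohesive or all its members are head-cohesive.

**Theorem 2.** *Let $\mathcal P$ be any family of patterns.*

*(a) Suppose $\mathcal P$ is cohesive. On every $\mathcal P$-instance, and more generally whenever $\mathcal H$ is cohesive, $f^{\mathcal H}$ is nondecreasing, submodular and computable in polynomial time. The greedy seed set $S^g$ satisfies*
$$f^{\mathcal H}(S^g)\ge(1-1/\mathrm e)\max_{|S|\le k}f^{\mathcal H}(S).$$
*No larger constant is achievable in polynomial time unless P = NP.*

*(b) Suppose $\mathcal P$ is not cohesive. Then $f^{\mathcal H}$ fails to be submodular on some $\mathcal P$-instance. Moreover, for any fixed $\epsilon\in(0,1)$, unless P = NP, no polynomial-time algorithm for $\mathcal P$-instances can do either of the following:*

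- *approximate $f^{\mathcal H}(\{s\})$ within a factor $n^{1-\epsilon}$ for a given node $s$;*
- *find a seed set within a factor $n^{1-\epsilon}$ of optimal, even for $k=1$.*

**Example 2.** A family of undirected patterns is cohesive exactly when all its members are connected. Floors on pairs of adjacent edges are therefore tractable, while floors on pairs of disjoint edges are not. Among directed patterns, pairs of arcs with a common sender are tractable, and so are pairs with a common receiver. Allowing both kinds makes the problem hard, as does allowing pairs of consecutive arcs.

Part (b) rests on a gluing construction. From any non-cohesive family we build a constant-size graph that forces two distant edges to have the same state, yet carries no influence between them. Such graphs allow the network to encode a Boolean formula.

### 4.2 Upper Bounds on Correlations

The one-sided form of the information also matters.

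**Theorem 3.** *Consider undirected networks in which floors are replaced by upper bounds on the probability that specified pairs of adjacent edges are live. All conclusions of Theorem 2(b) hold for the resulting worst-case influence, even on instances known to be feasible. The same is true if these pair probabilities are specified exactly.*

## 5 The Price of Ignoring Floors and Network-Wide Dependence

[Chen et al., 2025] temper the pessimism of $f^{corr}$ by using the mixture $\lambda f^{ic}+(1-\lambda)f^{corr}$. No choice of $\lambda$ can substitute for floors.

**Example 3.** Take an undirected path on $m\ge2$ nodes and a disjoint star with four leaves. Let $k=1$, $p=1/2$ and $\rho=1-1/m$, with floors as in Example 1. The center of the star has value $3$ under every distribution in $\Theta$. Every other node has $f^{corr}\le f^{ic}<3$, so every mixture selects the center. By (3), an end of the path has $f^{\mathcal H}\ge m/4$. The mixture's seed therefore obtains at most a fraction $12/m$ of the optimum of $f^{\mathcal H}$.

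### 5.1 Network-Wide Positive Dependence

Theorem 2(b) allows the floor values to be arbitrary. We now show that floors on *all* edge sets are tractable when they follow a common rule. In this subsection, edges with $p_e=0$ and floors with $a_H=0$ are deleted.

Let $\psi:[0,\infty)\to[0,1]$ be continuous, convex and nonincreasing, with $\psi(0)=1$ and $\psi(\infty):=\lim_{t\to\infty}\psi(t)=0$. Let $w_e$ be the unique solution of $\psi(w_e)=p_e$. We consider three ambiguity sets.

**(A) Archimedean floors.** Here $\mathcal H=\emptyset$, and we admit all $\theta\in\Theta$ such that
$$\mathbb P_\theta(F\text{ is live})\ge\psi\Big(\sum_{e\in F}w_e\Big)\qquad\forall F\subseteq E.$$
For $\psi(t)=[1-t]^+$ this is all of $\Theta$, by the union bound. For $\psi(t)=\mathrm e^{-t}$ it is positive upper orthant dependence.

**(B) Association.** Here $\mathcal H=\emptyset$ and $\psi(t)=\mathrm e^{-t}$. We admit all $\theta\in\Theta$ under which any two nondecreasing functions of $\tilde{\mathbf c}$ have nonnegative covariance.

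**(C) Log-supermodular survival with floors.** Here $\mathcal H$ is cohesive, $\psi(t)=\mathrm e^{-t}$ and $w_H=-\log a_H$. We admit all $\theta\in\Theta_{\mathcal H}$ for which $h(F)=\mathbb P_\theta(F\text{ is live})$ satisfies
$$h(F\cup F')\,h(F\cap F')\ge h(F)\,h(F')\qquad\forall F,F'\subseteq E.$$
In words, learning that more edges are live never makes another edge less likely to be live. This is the binary form of the right corner set increasing property of [Harris, 1970].

**Theorem 4.** *In each of (A), (B) and (C), for every network and seed set $S$, the minimum probability that $v$ is influenced equals $\psi(d_S(v))$. One admissible distribution attains all these minima. Under it, the influenced set is almost surely $\{v:d_S(v)\le X\}$ for a random variable $X$ with $\mathbb P(X\ge t)=\psi(t)$. The worst-case expected influence is thus $\sum_v\psi(d_S(v))$.*

The functions $\psi_\eta(t)=([1-\eta t]^+)^{1/\eta}$, for $0<\eta\le1$, give a tunable family. It starts at $f^{corr}$ when $\eta=1$ and tends, as $\eta\downarrow0$, to
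$$\sum_{v\in V}\ \max_{\text{paths }\gamma\text{ from }S\text{ to }v}\ \prod_{e\in\gamma}p_e.\tag{4}$$

The path product in (4) is a classical lower bound under association [Barlow and Proschan, 1975], and most probable paths underlie the heuristic of [Chen et al., 2010]. Theorem 4 shows that (4) is exactly the worst case. The extremal distribution for (B) and (C) is a common-shock model in the sense of [Marshall and Olkin, 1967]. On a tree with one seed and equal probabilities, it reduces to the known model with one coin per level; see [Köhler-Schindler and Sulser, 2024].

## 6 Robust CVaR and Submodular Valuations

Let $\mathcal A$ be $\Theta_{\mathcal H}$ for a cohesive $\mathcal H$, or one of the sets (A)–(C). Write $\pi_v(S)=\psi(d_S(v))$, where $\psi(t)=[1-t]^+$ in the first case. Let $\theta_S^*$ be the distribution from Corollary 1 or Theorem 4. For $\alpha\in(0,1]$, let $\mathrm{CVaR}_\alpha$ denote the average of the quantile function over $(0,\alpha)$.

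**Theorem 5.** *Let $g:2^V\to\mathbb R$ be nondecreasing and submodular with $g(\emptyset)=0$, and let $\alpha\in(0,1]$. Then*
$$\min_{\theta\in\mathcal A}\mathbb E_\theta\big[g(A(\tilde{\mathbf c},S))\big]=\int_0^1g\big(\{v:\pi_v(S)>u\}\big)\,du,\tag{5}$$
$$\min_{\theta\in\mathcal A}\mathrm{CVaR}_\alpha\big(R(\tilde{\mathbf c},S)\big)=\frac1\alpha\sum_{v\in V}[\pi_v(S)-1+\alpha]^+.\tag{6}$$
*Both minima are attained by $\theta_S^*$, whatever $g$ and $\alpha$ are. Both are nondecreasing and submodular in $S$, so greedy selection achieves the ratio $1-1/\mathrm e$.*

The integrand in (5) takes at most $n+1$ values, so both objectives can be evaluated without sampling. When $\mathcal A=\Theta$, formula (6) and its submodularity are the CVaR results in Theorems 7 and 8 of [Chen et al., 2025].

## 7 Conclusions and Extensions

Exact evaluation and the greedy guarantee for correlation robust influence maximization survive the addition of overlapping, higher-order dependence information. When floor values are arbitrary, cohesion of the permitted shapes is sufficient and, unless P = NP, necessary. Structured floor values can be tractable without cohesion, as Theorem 4 shows. One structured case that we leave open assumes only that every pair of edges is nonnegatively correlated, with unequal marginals.

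## References

[Assous, 1986] Assous, J. Y. First- and second-order bounds on terminal reliability. *Networks*, 16(3).

[Barlow and Proschan, 1975] Barlow, R. E. and Proschan, F. *Statistical Theory of Reliability and Life Testing*. Holt, Rinehart and Winston.

[Chen et al., 2025] Chen, L., Lim, C. C., Padmanabhan, D., and Natarajan, K. Robustness to dependency in influence maximization. *Management Science*.

[Chen et al., 2020] Chen, L., Padmanabhan, D., Lim, C. C., and Natarajan, K. Correlation robust influence maximization. *NeurIPS*. arXiv:2010.14620.

[Chen et al., 2010] Chen, W., Wang, C., and Wang, Y. Scalable influence maximization for prevalent viral marketing in large-scale social networks. *KDD*.

[Esary et al., 1967] Esary, J. D., Proschan, F., and Walkup, D. W. Association of random variables, with applications. *Annals of Mathematical Statistics*, 38(5).

[Feige, 1998] Feige, U. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4).

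[Hansen et al., 1999] Hansen, P., Jaumard, B., and Douanya Nguetsé, G.-B. Best second order bounds for two-terminal network reliability with dependent edge failures. *Discrete Applied Mathematics*, 96–97.

[Harris, 1970] Harris, R. A multivariate definition for increasing hazard rate distribution functions. *Annals of Mathematical Statistics*, 41(2).

[He and Kempe, 2016] He, X. and Kempe, D. Robust influence maximization. *KDD*.

[Kempe et al., 2015] Kempe, D., Kleinberg, J., and Tardos, É. Maximizing the spread of influence through a social network. *Theory of Computing*, 11(4).

[Köhler-Schindler and Sulser, 2024] Köhler-Schindler, L. and Sulser, A. L. Critical probabilities for positively associated, finite-range dependent percolation models. arXiv:2405.07345.

[Lovász, 1983] Lovász, L. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*. Springer.

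[Marshall and Olkin, 1967] Marshall, A. W. and Olkin, I. A multivariate exponential distribution. *Journal of the American Statistical Association*, 62.

[Natarajan et al., 2023] Natarajan, K., Padmanabhan, D., and Ramachandra, A. Distributionally robust optimization through the lens of submodularity. Preprint.

[Nemhauser et al., 1978] Nemhauser, G. L., Wolsey, L. A., and Fisher, M. L. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14.

[Pitowsky, 1991] Pitowsky, I. Correlation polytopes: their geometry and complexity. *Mathematical Programming*, 50.

[Rockafellar and Uryasev, 2002] Rockafellar, R. T. and Uryasev, S. Conditional value-at-risk for general loss distributions. *Journal of Banking & Finance*, 26(7).

[Seddighin, 2026] Seddighin, S. Maximizing social influence in almost linear time. arXiv:2609.36236.

[Selman, 1979] Selman, A. L. P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP. *Mathematical Systems Theory*, 13.

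[Staib et al., 2019] Staib, M., Wilder, B., and Jegelka, S. Distributionally robust submodular maximization. *AISTATS*.

[Weiss, 1986] Weiss, G. Stochastic bounds on distributions of optimal value functions with applications to PERT, network flows and reliability. *Operations Research*, 34(4).

[Williamson, 1956] Williamson, R. E. Multiply monotone functions and their Laplace transforms. *Duke Mathematical Journal*, 23.

[Zemel, 1982] Zemel, E. Polynomial algorithms for estimating network reliability. *Networks*, 12(4).

[Zhang, 2026] Zhang, Z. Budget-independent influence maximization in nearly linear time. arXiv:2609.23604.

## Appendix A: Proofs for Section 3

The first two lemmas hold for any weights as in Section 2.1.

**Lemma 1.** *Let $\mathcal H$ be cohesive. Let $\mu:2^E\to\mathbb R$ be nondecreasing and submodular, with $\mu(\emptyset)=0$, $\mu(\{e\})=w_e$ for all $e$, and $\mu(H)\le w_H$ for all $H\in\mathcal H$. If $v\in V$ and $d_S(v)<\infty$, then $v$ is reachable from $S$ within some $W\subseteq E$ with $\mu(W)\le d_S(v)$.*

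*Proof.* Follow a shortest auxiliary path from $S$ to $v$, starting with $W=\emptyset$. Call a node *reached* if it is reachable from $S$ within $W$. We keep $\mu(W)$ at most the length traversed so far, and maintain the following conditions.

- At a node $i\in V$, the node $i$ is reached.
- At an edge $e$, we have $e\in W$ and $r(e)$ is reached.
- At a group $H$, we have $H\subseteq W$ and the anchors of all its edges are reached.

On a step $i\to e$, add $e$ to $W$. This raises $\mu$ by at most $w_e$. Since $i$ is a tail of $e$, both endpoints of $e$ are now reached.

On a step $e\to j$, leave $W$ unchanged. The anchor $r(e)$ either equals $j$ or reaches $j$ through $e$.

On a step $e\to H$, add $H$ to $W$. By cohesion, all anchors of $H$ are reached. Since $e\in W\cap H$,
$$\mu(W\cup H)\le\mu(W)+\mu(H)-\mu(W\cap H)\le\mu(W)+w_H-w_e.$$

On a step $H\to e$, the condition for $e$ already holds. ∎

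Fix a finite $T$ at least as large as every weight, and put
$$\bar d(z)=\min\{d_S(z),T\},\qquad I_e=[\bar d(e)-w_e,\ \bar d(e)).$$
Because lengths are nonnegative, every auxiliary arc $y\to z$ satisfies
$$\bar d(z)\le\bar d(y)+\operatorname{length}(y\to z).\tag{7}$$

**Lemma 2.**

*(i) $I_e\subseteq[0,T)$ for every edge $e$.*

*(ii) For each $H\in\mathcal H$, the set $\bigcup_{e\in H}I_e$ lies in an interval of length $w_H$.*

*(iii) Let $\Xi\subseteq[0,\infty)$ have a least element $X$, and declare $e$ dead exactly when $\Xi$ meets $I_e$. Then every influenced node $v$ has $d_S(v)<\infty$ and $\bar d(v)\le X$.*

*Proof.* (i) Set $w_v=0$ for $v\in V$. Every auxiliary arc $y\to z$ has length at least $w_z-w_y$. Summing along a path from $S$ gives $d_S(e)\ge w_e$. Hence $w_e\le\bar d(e)\le T$.

(ii) For $e\in H$, (7) gives $\bar d(e)\le\bar d(H)$ and $\bar d(H)-w_H\le\bar d(e)-w_e$. Thus $I_e\subseteq[\bar d(H)-w_H,\bar d(H))$.

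(iii) A path in $G$ yields a path in the auxiliary graph, so influenced nodes have finite distance. Seeds have $\bar d=0\le X$. Suppose $e$ has a tail $i$ and a head $j$ with $\bar d(i)\le X<\bar d(j)$. By (7),
$$\bar d(e)-w_e\le\bar d(i)\le X<\bar d(j)\le\bar d(e).$$
So $X\in I_e$ and $e$ is dead. No live edge therefore leaves $\{v:\bar d(v)\le X\}$. ∎

**Proof of Theorem 1 and Corollary 1.** For $\theta\in\Theta_{\mathcal H}$, let $\mu(W)$ be the probability that some edge of $W$ is dead. As the probability of a union of events, $\mu$ is nondecreasing and submodular. It also satisfies $\mu(\{e\})=1-p_e$ and $\mu(H)\le1-a_H$. Lemma 1 gives
$$\mathbb P_\theta\big(v\in A(\tilde{\mathbf c},S)\big)\ge[1-d_S(v)]^+.\tag{8}$$

Apply Lemma 2 with $T=1$ and $\Xi=\{U\}$. Then $\bar d=1-\pi^*$, so $I_e$ is the interval in Corollary 1. Part (i) shows that $e$ is dead with probability exactly $1-p_e$. Part (ii) shows that $H$ is live with probability at least $a_H$. The distribution therefore belongs to $\Theta_{\mathcal H}$.

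By part (iii) and $U<1$, a node $v$ is influenced only if $d_S(v)\le U$. This event has probability $[1-d_S(v)]^+$, so by (8) the two events agree almost surely. The interval endpoints cut $[0,1)$ into at most $2|E|+1$ pieces, on each of which the graph is constant. This proves Corollary 1, and summing over $v$ proves (2).

Finally, the inequalities in (1) say that $\pi_y-\pi_z\le\operatorname{length}(y\to z)$ for every auxiliary arc. Summing them along paths shows that every feasible vector dominates $\boldsymbol\pi^*$. By (7), $\boldsymbol\pi^*$ is feasible. ∎

## Appendix B: Proofs for Section 4

### B.1 Proof of Theorem 2(a)

If all patterns are tail-cohesive, anchor every edge at a tail. If all are head-cohesive, anchor every edge at a head. In either case $\mathcal H$ is cohesive, and (2) gives
$$f^{\mathcal H}(S)=\sum_{v\in V}\max_{s\in S}\,[1-d_{\{s\}}(v)]^+,$$
where an empty maximum is $0$. Each summand is nondecreasing and submodular. For a nondecreasing submodular function vanishing at $\emptyset$, greedy selection under a cardinality constraint achieves $1-1/\mathrm e$ [Nemhauser et al., 1978].

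Directed instances with no floors and all $p_e=1$ are $\mathcal P$-instances for every $\mathcal P$. They contain maximum coverage: take a node for each set, with arcs to many copies of each of its elements. Approximating maximum coverage within a constant above $1-1/\mathrm e$ is NP-hard [Feige, 1998]. ∎

### B.2 Links

From here on, $\mathcal P$ is not cohesive. Constants may depend on $\mathcal P$. To *glue* two disjoint graphs along edges of the same type is to identify these edges and their endpoints, respecting direction.

**Lemma 3.** *There is a graph $J$ with two edges of the same type, called ports, such that no endpoint of either port reaches an endpoint of the other. The graph $J$ is a union of at most four copies of patterns in $\mathcal P$, arranged in a sequence in which consecutive copies share an edge. No copy contains endpoints of both ports.*

*Proof.* Choose $P\in\mathcal P$ that is not tail-cohesive. It has edges $e_1,e_2$ such that some tail of $e_1$ does not reach some tail of $e_2$. A tail of an edge reaches both its endpoints, and the tails of one edge reach each other. Therefore
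$$\text{in }P,\text{ no endpoint of }e_1\text{ reaches a tail of }e_2.\tag{9}$$
Similarly, choose $Q\in\mathcal P$ that is not head-cohesive, and take it disjoint from $P$. Every endpoint of an edge reaches each of its heads, so $Q$ has edges $e_3,e_4$ such that
$$\text{in }Q,\text{ no head of }e_3\text{ reaches an endpoint of }e_4.\tag{10}$$

We first build a *barrier*, meaning a graph with an entry edge and an exit edge such that no endpoint of the entry reaches an endpoint of the exit. If $e_2$ is undirected, then $P$ is a barrier from $e_1$ to $e_2$. If $e_3$ is undirected, then $Q$ is a barrier from $e_3$ to $e_4$.

Otherwise, glue $P$ and $Q$ along $e_2=e_3=(u,v)$, and regard the shared arc as an edge of $Q$. Suppose a simple path leads from an endpoint of $e_1$ to an endpoint of $e_4$. Its first node in $Q$ is $u$ or $v$, and by (9) it is $v$. Any later maximal run of edges of $P$ begins and ends in $\{u,v\}$. By simplicity such a run would go from $v$ to $u$, which would make $u$ reachable from an endpoint of $e_1$ within $P$, contrary to (9). So the path continues from $v$ within $Q$, contrary to (10). The glued graph is thus a barrier from $e_1$ to $e_4$.

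Now glue two copies of the barrier along their exits, and take their entries as the ports. A path starting at a port can leave its own copy of the barrier only through an endpoint of the exit, which it cannot reach. The endpoints of each port lie only in that port's copy of the barrier. All the claims follow. ∎

Let $G_0$ be a network without isolated nodes whose edges all have the same type as the ports. Suppose each edge is either *sure*, with $p_e=1$, or carries a *label*. We turn $G_0$ into a $\mathcal P$-instance as follows.

For each label, list the edges carrying it. Join each two consecutive edges on the list by a new copy of $J$, called a *link*, identifying the ports with these edges. Give marginal $1/2$ to every labeled edge and every edge of a link. Put a floor of $1/2$ on each pattern copy in each link. By the last assertion of Lemma 3, these remain copies of the patterns even if the two linked edges share an endpoint.

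Define a *component* to be a connected component of the live edges of $G_0$, on the node set of $G_0$ and ignoring directions. The construction has three properties.

**(L1)** *The admissible distributions are exactly those in which each label has a state, live with probability $1/2$, that is shared by all its edges and determines the states of its links. The joint distribution of the labels is arbitrary.*

Indeed, if $e\in H$ and $\mathbb P(H\text{ is live})\ge1/2=\mathbb P(e\text{ is live})$, the two events agree almost surely. Equality of states then spreads through overlapping copies. Conversely, giving all edges of a label and its links one fair state meets every floor.

**(L2)** *Almost surely, any two nodes of $G_0$ joined by a live path lie in the same component.*

To see this, split the path at its nodes in $G_0$. Each piece is an edge of $G_0$ or corresponds to a path in one copy of $J$ between endpoints of ports. In the second case, Lemma 3 shows that both ends belong to the same port. That port is live, because it has the same state as the other edges of the link.

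**(L3)** *If every component touches at most $m$ edges of $G_0$, then any single seed influences $O(m)$ nodes.*

A seed in $G_0$ reaches nodes of $G_0$ only in its own component, which has at most $m+1$ nodes. Each edge carries at most two links, so the seed enters at most $2m$ links, each of constant size. A seed inside a link can leave it only through at most four nodes of $G_0$.

### B.3 Failure of Submodularity

Take nodes $s_1,s_2,s_3,t$ and labels $x_1,x_2,x_3$, with indices modulo $3$. Join $s_i$ to $t$ by its own path of two edges, labeled $x_i$ and $x_{i+1}$. Attach $M$ leaves to $t$ by sure edges. If the edges are arcs, direct them from the $s_i$ toward the leaves. Add links as above.

Against the seed $s_i$, the adversary can make $x_i$ and $x_{i+1}$ complementary. By (L2), no leaf is then reached. So $f^{\mathcal H}(\{s_i\})$ is bounded independently of $M$.

With all three seeds, every leaf is reached whenever at least two labels are live. The number $Y$ of live labels satisfies $3/2=\mathbb E[Y]\le1+2\,\mathbb P(Y\ge2)$. Hence $f^{\mathcal H}(\{s_1,s_2,s_3\})\ge M/4$. For large $M$ this exceeds $\sum_if^{\mathcal H}(\{s_i\})$, which is impossible for a submodular function vanishing at $\emptyset$.

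### B.4 Inapproximability

Let $\varphi$ be a CNF formula in variables $x_1,\dots,x_N$, and introduce a new variable $x_0$. The labels are the $2N+2$ literals. The following sets of labels are called *forbidden*:

- the pair $\{x_i,\neg x_i\}$, for $i=0,\dots,N$;
- for each clause $D$, the set $D\cup\{x_0\}$ and the set of negations of its members.

A *block* consists of two terminals joined by internally disjoint paths, one for each forbidden set, whose edges carry the labels in that set. Let $\sigma$ be an upper bound on the number of edges in a block, so that $\sigma\ge N+2$.

Place $M$ blocks in series, with terminals $t_0,\dots,t_M$, using the same labels in every block. If the edges are arcs, direct them away from $t_0$. Then add links.

**Satisfiable formulas.** Extend a satisfying assignment by setting $x_0$ to false. Every forbidden set then contains both a true and a false literal. With probability $1/2$ make exactly the true literals live, and otherwise make exactly the false literals live. This is admissible by (L1), and no forbidden set is ever live.

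Each component thus contains at most one terminal and touches at most $2\sigma$ edges of $G_0$. By (L3), there is a constant $C\ge1$ with
$$f^{\mathcal H}(\{v\})\le C\sigma\qquad\text{for every node }v.\tag{11}$$

**Unsatisfiable formulas.** Fix an admissible distribution, and let $\beta$ be the probability that some forbidden set is live. Since the labels $x_i$ and $\neg x_i$ each have marginal $1/2$,
$$\mathbb P(\text{both are dead})=\mathbb P(\text{both are live})\le\beta.$$

Suppose exactly one label of each pair is live. The live labels then form a truth assignment, and the dead labels form its complement. One of these two assignments makes $x_0$ false, and that assignment falsifies some clause $D$. The labels of $D\cup\{x_0\}$ therefore all have the same state. Either this set or its set of negations is live.

It follows that if no forbidden set is live, some pair has both labels dead. So $1-\beta\le(N+1)\beta$, and $\beta\ge1/(N+2)\ge1/\sigma$. A live forbidden set gives a live path across every block. Hence
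$$f^{\mathcal H}(\{t_0\})\ge M/\sigma.\tag{12}$$

**The gap.** Enlarge $C$ so that the disjoint union of two such instances has at most $CM\sigma$ nodes. Let $M$ be the least integer with $M^\epsilon>C^2\sigma^3$, which is polynomial in $\sigma$. For one instance or a union of two, the ratio of the bounds (12) and (11) is
$$\frac{M}{C\sigma^2}>C\sigma M^{1-\epsilon}\ge n^{1-\epsilon}.$$
An $n^{1-\epsilon}$-approximation of $f^{\mathcal H}(\{t_0\})$ would therefore decide satisfiability.

**Finding a seed.** Suppose an algorithm finds an $n^{1-\epsilon}$-approximate seed for $k=1$. Given $\varphi$, fix one variable in each of the two possible ways to obtain $\varphi_0$ and $\varphi_1$. Run the algorithm on the disjoint union of their instances, with separate labels and common values of $\sigma$ and $M$. No floor joins the two parts, so (11) and (12) apply to each part.

If exactly one of the two formulas is satisfiable, the gap forces the returned seed to lie in the part of the unsatisfiable one. Discard the formula whose part contains the seed. The remaining formula is satisfiable if and only if $\varphi$ is. Repeating this $N$ times decides satisfiability. This completes the proof of Theorem 2. ∎

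### B.5 Proof of Theorem 3

Use undirected edges, and replace each link between edges $e$ and $e'$ by a new three-edge path $l_1,l_2,l_3$ from an endpoint of $e$ to a different node that is an endpoint of $e'$. Give these edges marginal $1/2$. Require each consecutive pair in the sequence $e,l_1,l_2,l_3,e'$ to be live with probability zero. This can be read as an upper bound or as an exact value.

Two fair bits that are never both $1$ are complementary. The constraints thus say precisely that the five states alternate, so $e$ and $e'$ have the same state. This gives (L1), and in particular feasibility. The new path is never wholly live, which gives (L2). The argument for (L3) is unchanged. Sections B.3 and B.4 use only these three properties and the constant size of a link. ∎

## Appendix C: Proof of Theorem 4

**Lower bounds.** In (A) and (B), $d_S(v)$ is the ordinary distance in $G$ with edge lengths $w_e$. When it is finite, a shortest path is live with probability at least $\psi(d_S(v))$. In (A) this is the defining condition. In (B) it follows by applying association repeatedly along the path.

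In (C), log-supermodularity gives $h(F)\ge\prod_{e\in F}p_e>0$. The function $\mu=-\log h$ is then finite and satisfies the hypotheses of Lemma 1. The set $W$ from that lemma is live with probability at least $\mathrm e^{-d_S(v)}$.

In all three cases, every admissible distribution therefore satisfies
$$\mathbb P\big(v\in A(\tilde{\mathbf c},S)\big)\ge\psi(d_S(v)).\tag{13}$$

**Attainment.** Apply Lemma 2 with $T$ at least as large as every weight and every finite distance. It suffices to find a random set $\Xi$ that induces an admissible distribution and whose least element satisfies $\mathbb P(X\ge t)=\psi(t)$. Part (iii) then shows that $v$ is influenced only if $d_S(v)\le X$. By (13), these two events agree almost surely.

*Case (A).* We use the representation of [Williamson, 1956], which can be derived as follows. By convexity there is a measure $\nu$ on $(0,\infty)$ with $\nu((t,\infty))=-\psi'_+(t)$ for $t>0$. Integrating gives $\psi(t)=\int[l-t]^+\,\nu(dl)$. Since $\psi(0)=1$, the measure $l\,\nu(dl)$ is the distribution of a random variable $L>0$, and
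$$\psi(t)=\mathbb E\,[1-t/L]^+.$$

Let $U$ be uniform on $[0,1)$ and independent of $L$, and put $\Xi=\{L(U+m):m=0,1,2,\dots\}$. Given $L$, this set misses an interval of length $w$ in $[0,\infty)$ with probability $[1-w/L]^+$. So $e$ is live with probability $\psi(w_e)=p_e$, and $\mathbb P(X\ge t)=\psi(t)$. The union bound, applied conditionally on $L$, gives
$$\mathbb P(F\text{ is live})\ge\mathbb E\Big[1-\frac1L\sum_{e\in F}w_e\Big]^+=\psi\Big(\sum_{e\in F}w_e\Big).$$

*Cases (B) and (C).* Let $\Xi$ be a Poisson process of rate one on $[0,\infty)$. Then $\mathbb P(X\ge t)=\mathrm e^{-t}$ and
$$h(F)=\exp\Big(-\operatorname{Leb}\Big(\bigcup_{e\in F}I_e\Big)\Big).$$
The marginals are $\mathrm e^{-w_e}=p_e$. Lemma 2(ii) gives $h(H)\ge\mathrm e^{-w_H}=a_H$. The measure of a union is submodular, so $h$ is log-supermodular.

For association, cut $[0,T)$ at all the interval endpoints. The indicators that the resulting pieces contain no point of $\Xi$ are independent, and each $\tilde c_e$ is a product of some of them. Nondecreasing functions of independent random variables are associated [Esary et al., 1967]. ∎

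## Appendix D: Proof of Theorem 5

For $\mathbf x\in[0,1]^V$, let $\hat g(\mathbf x)=\int_0^1g(\{v:x_v>u\})\,du$. This function agrees with $g$ on indicator vectors, and it is convex because $g$ is submodular [Lovász, 1983]. It is nondecreasing because $g$ is. Write $A=A(\tilde{\mathbf c},S)$. For $\theta\in\mathcal A$, Jensen's inequality and (8) or (13) give
$$\mathbb E_\theta[g(A)]\ge\hat g(\mathbb E_\theta[\mathbf 1_A])\ge\hat g(\boldsymbol\pi(S)).$$

Under $\theta_S^*$, the events $\{v\in A\}$ are nested and have probabilities $\pi_v(S)$. Hence $\mathbb P(B\subseteq A)=\min_{v\in B}\pi_v(S)$ for every nonempty $B\subseteq V$. These probabilities determine the distribution of $A$, which is therefore that of $\{v:\pi_v(S)>U\}$ for uniform $U$. This proves (5), with equality at $\theta_S^*$.

For CVaR we use the variational formula of [Rockafellar and Uryasev, 2002]. For a bounded nonnegative random variable $R$, it reads
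$$\mathrm{CVaR}_\alpha(R)=\max_{\tau\ge0}\Big\{\tau-\frac\tau\alpha+\frac1\alpha\,\mathbb E[\min(R,\tau)]\Big\}.$$
The function $B\mapsto\min(|B|,\tau)$ is nondecreasing and submodular. By (5), $\theta_S^*$ minimizes the expression in braces for every $\tau$, and so it minimizes CVaR.

Under $\theta_S^*$, the influence is distributed as $|\{v:\pi_v(S)>U\}|$, a nonincreasing function of $U$. Its CVaR is therefore
$$\frac1\alpha\int_{1-\alpha}^1\big|\{v:\pi_v(S)>u\}\big|\,du,\tag{14}$$
which equals the right side of (6).

Finally, $\pi_v(S)=\max_{s\in S}\pi_v(\{s\})$, so
$$\{v:\pi_v(S)>u\}=\bigcup_{s\in S}\{v:\pi_v(\{s\})>u\}.$$
A nondecreasing submodular function of such a union is nondecreasing and submodular in $S$. Integration over $u$ preserves both properties, so they hold for (5) and (14). Both objectives vanish at $S=\emptyset$, and the greedy guarantee follows from [Nemhauser et al., 1978]. ∎
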